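# Divergence Frontiers of Latent Variable Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precision-recall curves, and the Rényi divergence frontiers that generalize them, separate the two ways in which a generative model can differ from its target. They can be computed from explicit probability tables and, at Rényi order one, for exponential families. We give a fully polynomial randomized approximation scheme for models with hidden variables. It compresses two models on an exponentially large space into two explicit distributions whose frontiers, of all orders at once, lie within $\varepsilon$ of the true ones. It applies to two hidden Markov models, to a probabilistic context-free grammar and a hidden Markov model, and to any sum-product network and a mixture of product distributions. In particular, it approximates the Bayes error multiplicatively, however small that error is, and it contains approximate counting for context-free languages as a special case. For pairwise Markov random fields with hidden variables we find the exact limit: under a standard hardness assumption, a class of structures is tractable if and only if the union of the two graphs has bounded treewidth.

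## 1 INTRODUCTION

A generative model can fail by producing implausible samples or by missing part of the target distribution. Sajjadi et al. (2018) proposed a precision-recall curve that tells these failures apart. Djolonga et al. (2020) showed that it is the order-infinity member of a family of Pareto frontiers of Rényi divergences. An order-one member of the family underlies the MAUVE score for text (Pillutla et al., 2021).

Computing these frontiers is less well understood. Djolonga et al. give exact algorithms for probability tables and, at order one, for two members of an exponential family. They ask whether richer model families can be handled. The natural next families have hidden variables: mixtures, hidden Markov models (HMMs), grammars and sum-product networks. Their tables are exponentially large, and their likelihood ratios do not factorize.

In this work we answer the question for these families and for every order. To our knowledge, no polynomial-time scheme with relative error was known even for one point of the precision-recall curve of two HMMs.

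**Contributions** (1) We show that a multiplicative approximation of the precision-recall curve is equivalent to an additive approximation of all divergence frontiers. (2) Our main result, Theorem 1, computes such an approximation in randomized polynomial time for any two models given by a *pair circuit*. (3) We deduce algorithms for Bayes errors, for Rényi divergences of order below one, and for sampling the optimal auxiliary distributions. (4) We classify the graphical model structures whose frontiers can be approximated in polynomial time.

The central object is the function
$$m(\lambda)=\sum_x\min\{\lambda p(x),q(x)\},\qquad \lambda>0,\tag{1}$$
where $p$ and $q$ are the mass functions of the target $P$ and the model $Q$. The precision-recall curve consists of the points $(m(\lambda),m(\lambda)/\lambda)$.

Two examples show where the difficulty lies. First, let $P$ and $Q$ describe $n$ independent coins with biases $1/3$ and $2/3$. Then $m(1)\le\sum_x\sqrt{p(x)q(x)}=(8/9)^{n/2}$. Frontiers live on a logarithmic scale, so an additive estimate of $m$ does not locate them, and we need relative error. Second, let $Q$ be uniform on words of length $n$, and let $P$ come from an ambiguous context-free grammar. For large $\lambda$, the value $m(\lambda)$ is the fraction of words that the grammar generates. Approximating this one number in polynomial time was left open by Gore et al. (1997) and settled by Meel and de Colnet (2024). The rest of the curve also depends on the total weight of the exponentially many derivations of each word.

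## 2 FRONTIERS AND MODELS

### 2.1 Divergence Frontiers

Sample spaces are finite unless stated otherwise. The Rényi divergence is $D_\alpha(R\|P)=\frac1{\alpha-1}\log\sum_x r(x)^\alpha p(x)^{1-\alpha}$, extended by limits to $\alpha\in\{0,1,\infty\}$.

**Definition 1** (after Djolonga et al., 2020). For $\alpha\in[0,\infty]$, the exclusive region is
$$\mathcal R^\cap_\alpha(P,Q)=\{(a,b)\in\mathbb R^2:\ D_\alpha(R\|Q)\le a,\ D_\alpha(R\|P)\le b\ \text{ for some distribution }R\}.$$
The inclusive region $\mathcal R^\cup_\alpha(P,Q)$ uses $D_\alpha(Q\|R)$ and $D_\alpha(P\|R)$ instead. The frontiers are the boundaries of these regions.

We have closed the regions upwards, which completes the Pareto curves by horizontal and vertical rays.

### 2.2 Choice of Model Family

Let $x=(x_1,\dots,x_n)$ range over a product of finite alphabets. A *sum-product network* builds a function of $x$ from nonnegative univariate tables. It uses binary products of functions of disjoint sets of variables, and nonnegative combinations of functions of the same set. The set of variables of a gate is its *scope*. We need two models that can be built side by side.

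**Definition 2** (Pair circuit). A pair circuit is a rooted directed acyclic graph. Each node $v$ has a nonempty scope $S_v\subseteq\{1,\dots,n\}$ and two nonnegative functions $p_v,q_v$ of the variables in $S_v$. There are four kinds of nodes.

- A *leaf* has one variable, and $p_v,q_v$ are rational tables.
- A *product* has two children $u,w$ whose scopes partition $S_v$. Here $p_v=p_up_w$ and $q_v=q_uq_w$.
- A *$P$-sum* has children $c$ with $S_c=S_v$ and $q_c=q_v$. Here $p_v=\sum_c a_{vc}p_c$ for rational $a_{vc}\ge0$.
- A *$Q$-sum* is defined in the same way, with $p$ and $q$ exchanged.

The root has full scope and carries $(p,q)$.

Total masses can be computed in one bottom-up pass, so we assume that the root is normalized. Let $N$ be the total number of nodes, edges and table entries. Let $L\ge1$ be an integer such that all nonzero values of all $p_v,q_v$ lie in $[2^{-L},2^L]$. Each value is a sum of at most $2^N$ products of distinct input entries, so $L$ can be taken linear in the input length.

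A *structure* is a pair of graphs $(G_P,G_Q)$. Their common vertices are the observed variables, and the other vertices are hidden. We require every connected component of either graph to contain an observed vertex, since other components cancel on normalization. A finite domain and nonnegative rational potentials on vertices and edges, with positive partition functions, define two Markov random fields. Their observed marginals are $P$ and $Q$.

**Proposition 1.** *A pair circuit can be constructed in polynomial time for each of the following, with the two models in either order.*

*(a) Two sum-product networks in which all products with a given scope split it in the same way. This includes two HMMs, and two latent tree models on the same tree.*

*(b) An arbitrary sum-product network and a mixture of product distributions.*

*(c) A probabilistic context-free grammar in Chomsky normal form, conditioned on length $n$ (given in unary), and an HMM.*

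*(d) Two Markov random fields for which $G_P\cup G_Q$ has treewidth at most a fixed constant.*

The numbers of states, components and nonterminals are all part of the input. Complete proofs of this and all later statements are in Appendix A.

## 3 CHARACTERIZATION OF APPROXIMATE FRONTIERS

Having fixed the models, we reduce the whole family of frontiers to the single function (1).

**Proposition 2.** *Let $(P,Q)$ and $(P',Q')$ be pairs on possibly different spaces, with curves $m$ and $m'$. For $\varepsilon\ge0$ the following are equivalent.*

*(a) $m(\lambda)\le e^\varepsilon m'(\lambda)$ for all $\lambda>0$.*

*(b) Some Markov kernel $K$ satisfies $KP\le e^\varepsilon P'$ and $KQ\le e^\varepsilon Q'$.*

*(c) For all $\alpha\in[0,\infty]$ and both types of region, $\mathcal R_\alpha(P,Q)+(\varepsilon,\varepsilon)\subseteq\mathcal R_\alpha(P',Q')$.*

*Proof sketch.* Convex duality produces the kernel, and data processing carries any auxiliary distribution through it. The exclusive region of order infinity recovers (a).

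We call two pairs *$\varepsilon$-equivalent* if $e^{-\varepsilon}m\le m'\le e^\varepsilon m$. Each frontier of one pair then lies between the two diagonal shifts by $\pm(\varepsilon,\varepsilon)$ of the corresponding frontier of the other.

## 4 COMPUTING THE FRONTIERS

**Theorem 1.** *Given a pair circuit for $(P,Q)$ and a rational $\varepsilon\in(0,1]$, a randomized algorithm outputs two explicit tables $(\hat P,\hat Q)$ that are $\varepsilon$-equivalent to $(P,Q)$ with probability at least $3/4$. It uses $\tilde O(N^4L^2+N^3L^3/\varepsilon^2)$ arithmetic operations on numbers of polynomial length.*

Here $\tilde O$ hides logarithmic factors. The discrete algorithm of Djolonga et al. can then be applied to $(\hat P,\hat Q)$, and the order $\alpha$ can be chosen afterwards.

### 4.1 A Sparse Pass Through the Circuit

We keep at each node a short weighted list of assignments. The question is which assignments may be dropped, since one that is negligible at a node may matter at the root.

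Let $C_u=\{x:p_u(x)q_u(x)>0\}$, and let $m_u$ be the curve (1) of $(p_u,q_u)$. For $x\in C_u$ and any assignment $y$ to $S_u$, define
$$\rho_u(y,x)=\min\Big\{\frac{p_u(y)}{p_u(x)},\frac{q_u(y)}{q_u(x)}\Big\},\qquad M_u(x)=\sum_y\rho_u(y,x)=\frac{m_u\big(q_u(x)/p_u(x)\big)}{q_u(x)}.\tag{2}$$
Thus $M_u(x)$ counts the substitutes for $x$, each weighted by how well it does under the less favourable model. We will keep $x$ with probability at most of order $N/M_u(x)$. By (2), this requires only a rough version of the precision-recall curve at $u$.

A *valid pilot* for $u$ is a list of numbers $\kappa_{u,j}$, for integers $|j|\le2L$, each zero or a power of two, such that $m_u(2^j)\le\kappa_{u,j}\le6m_u(2^j)$. It defines thresholds on $C_u$ by
$$\tau_u(x)=\frac{\kappa_{u,j}}{12N\,q_u(x)},\qquad j=\Big\lceil\log_2\frac{q_u(x)}{p_u(x)}\Big\rceil.\tag{3}$$
For a $P$-sum $u$ and $x\in C_u$, let $\phi_{uc}(x)=a_{uc}p_c(x)/p_u(x)$ be the posterior probability of the child $c$. For a $Q$-sum use $q$ in place of $p$.

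A *run* at a node $v$ visits $v$ and its descendants once each, children first. It computes random functions $W_u\ge0$ supported in $C_u$, and stores only their nonzero values.

1. **Combine.** For $x\in C_u$, set $\tilde W_u(x)=1$ at a leaf and $\tilde W_u(x)=\sum_c\phi_{uc}(x)W_c(x)$ at a sum. At a product with children $c,c'$, set $\tilde W_u(x)=W_c(x)W_{c'}(x)$.
2. **Thin.** If $u=v$ or $\tilde W_u(x)\ge\tau_u(x)$, set $W_u(x)=\tilde W_u(x)$. Otherwise use a fresh coin to set $W_u(x)=\tau_u(x)$ with probability $\tilde W_u(x)/\tau_u(x)$, and $W_u(x)=0$ with the remaining probability.

Here and below, a function attached to a node reads only the coordinates in its scope.

### 4.2 The Variance of a Run

Each list is reused by all parents of its node, so the weights are strongly dependent. Nevertheless, one run has constant relative variance. Call $\Psi:[0,\infty)^2\to[0,\infty)$ *admissible* if it is nondecreasing in each argument, homogeneous of degree one, and zero when either argument is zero. Examples are $\min\{\lambda a,b\}$ and $a^\theta b^{1-\theta}$ for $0<\theta<1$.

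**Proposition 3.** *Suppose that all proper descendants of $v$ have valid pilots. A run at $v$ takes $\tilde O(N^3L^2)$ operations in expectation, and $\mathbb EW_v(x)=1$ for $x\in C_v$. If $\Psi$ is admissible, $h=\Psi(p_v,q_v)$ and $|g|\le h$, then*
$$\operatorname{Var}\Big(\sum_xg(x)W_v(x)\Big)\le2\Big(\sum_xh(x)\Big)^2.$$

*Proof sketch.* The error has an exact orthogonal expansion, indexed by sets $A$ of nodes with disjoint scopes. An exchange inequality shows that substitutes at the nodes of $A$ yield substitutes at $v$. The loss is the posterior probability of using those nodes, and the same probability appears as the coefficient in the expansion. As a result no loss accumulates with depth, and the relative variance is at most $(1+1/N)^N-1$.

Theorem 1 follows by computing the pilots from the leaves upwards, with fresh runs for each node, and then averaging $O(L/\varepsilon^2)$ runs at the root.

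### 4.3 Bayes Errors, Divergences and Sampling

**Proposition 4.** *For a pair circuit, the following can be done in randomized time polynomial in the input length and $1/\varepsilon$.*

*(a) Approximate within a factor $e^\varepsilon$, simultaneously, the Bayes error for every prior, the sums $\sum_xp(x)^\theta q(x)^{1-\theta}$ for all $\theta\in(0,1)$, and $Q(\operatorname{supp}P)$. This gives $D_\theta(P\|Q)$ within $\varepsilon/(1-\theta)$ for all $\theta\in[0,1)$.*

*(b) Sample within total variation $\varepsilon$ from the distribution proportional to $\Psi(p,q)$, given an oracle for an admissible $\Psi$ with $\Psi(p,q)\not\equiv0$.*

Between the endpoints of an exclusive frontier of order $\alpha\ge1$, the optimal $R$ is proportional to a power mean with nonpositive exponent, or to $\min\{\lambda p,q\}$. Part (b) therefore produces examples of what the two models share. With $Q$ uniform, the proposition gives the Rényi entropies of order below one of any sum-product network or grammar, and samples from the tempered distribution proportional to $p^\theta$.

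### 4.4 Markov Random Fields

For graphical models, Theorem 1 covers every tractable class of structures.

**Theorem 2.** *Let $\mathcal G$ be a recursively enumerable class of structures. Assume that $k$-Clique has no randomized algorithm with running time $f(k)$ times a polynomial in the input length. Then the following are equivalent for fields with structure in $\mathcal G$.*

*(a) The graphs $G_P\cup G_Q$ have bounded treewidth.*

*(b) An explicit $\varepsilon$-equivalent pair can be computed in randomized time polynomial in the input length and $1/\varepsilon$.*

*(c) For strictly positive potentials, $m(1)$ can be approximated within a factor of two in randomized polynomial time.*

*The assumption is needed only for the implication from (c) to (a).*

It is thus not enough for each model to be tractable. Two HMMs that scan an image by rows and by columns are each a tree, but their union has the grid as a minor.

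## 5 CONNECTIONS TO EXISTING WORK

Having presented the algorithm, we now relate it to earlier results.

Statistical work on frontiers estimates them from samples (Simon et al., 2019; Liu et al., 2021). No method that only draws samples and evaluates densities can match Theorem 1. For example, let $Q$ be uniform on $\{x_1=1\}$, and let $P$ be uniform on $\{x_1=0\}$ apart from an atom of mass $2^{-n}$ at an unknown point $z$. Whether $z_1=1$ or $z_1=2$ decides whether $m$ is positive, and finding out takes exponentially many calls.

Since $m(1)=1-\mathrm{TV}(P,Q)$, exact computation is #P-hard already for product distributions (Bhattacharyya et al., 2023). Total variation has approximation schemes for product distributions and Markov chains (Feng et al., 2023, 2024), and for mixtures with a fixed number of components (Feng et al., 2026; Fu, 2026). Bhattacharyya et al. (2026) use coresets to treat the networks of Proposition 1(a). Relative error in total variation is informative when the models are nearly equal, but it gives only additive error in $m(1)$. Neither that guarantee nor ours implies the other.

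The closest techniques come from approximate counting. With $Q$ uniform, $Q(\operatorname{supp}P)$ counts the solutions of a DNF formula (Karp et al., 1989), the words accepted by an automaton (Arenas et al., 2021), or the words generated by a grammar (Meel and de Colnet, 2024). Proposition 4 contains these results. From Meel and de Colnet we take the idea of reusing samples and controlling second moments by exchanging shared parts of derivations. In their setting a word is either generated or not, so an exchange loses nothing. The new ingredients here are the substitute count (2) and an exchange inequality weighted by posterior probabilities, which matches the orthogonal expansion of the error.

The thinning step is a standard resampling rule (Fearnhead and Clifford, 2003), and $1/M_u$ plays the role of a sensitivity in the sense of Langberg and Schulman (2010). Pair circuits abstract the product constructions of Bar-Hillel et al. (1961) and Vergari et al. (2021). The exact algorithms of Vergari et al. for fractional powers require deterministic circuits, in which the observation determines the hidden choices.

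Finally, Proposition 2 is a multiplicative form of the comparison theorem of Blackwell (1953), close in spirit to Renes (2016). Exact equivalences between precision-recall curves and other trade-off curves are studied by Siry et al. (2023).

## 6 PRACTICAL CONSIDERATIONS AND LIMITS

**Endpoints** Our guarantee allows an error in both coordinates of a frontier. This is necessary, because the endpoint $(D_\alpha(P\|Q),0)$ of an exclusive frontier is hard to locate.

**Proposition 5.** *For each fixed $\alpha\in(1,\infty]$, approximating $D_\alpha(P\|Q)$ within additive error one is NP-hard, even if $P$ is uniform and $Q$ is a strictly positive mixture of product distributions.*

**Continuous observations** Suppose that the leaves in Proposition 1(a) or (b) are univariate Gaussian densities. Cut each one off at $t$ standard deviations, and bound what remains from below, within a factor $e^{\varepsilon/n}$, by a step function with $O(1+nt^2/\varepsilon)$ rational pieces. Refining these pieces in each coordinate gives a discrete, unnormalized pair circuit with curve $m^\flat$. Truncation removes mass at most $2ne^{-t^2/2}$ from each model, and each monomial has $n$ leaves. Hence
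$$m^\flat(\lambda)\le m(\lambda)\le e^\varepsilon m^\flat(\lambda)+2n(1+\lambda)e^{-t^2/2}.$$
An exponentially small additive term therefore costs only polynomial time.

**Scope** Both models must be given explicitly, so the algorithm does not address a target known only through samples. We have not optimized the exponents in Theorem 1, and we make no claim about practical speed.

## 7 CONCLUSIONS

We showed that all Rényi divergence frontiers of a broad family of latent variable models can be approximated in polynomial time, using the precision-recall curves of subcircuits to decide which assignments to keep. For pairwise graphical models, the treewidth of the union graph marks the limit of tractability. It remains open whether the algorithm can be derandomized, which would also derandomize the counting problems of Section 5. It is also open whether it extends to circuits with negative weights, where our exchange inequality is not available.

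## A Proofs

### Proof of Proposition 1

(a) Create a node for each pair $(f,g)$ of gates with equal scope, one from each network. If $f$ is a sum, expand it as a $P$-sum. Otherwise, if $g$ is a sum, expand it as a $Q$-sum. In the remaining case both gates are leaves, or both are products with the same split.

(b) For each mixture component, pair every gate with the marginal of that component on the gate's scope. Sum gates become $P$-sums, and products remain products. Join the resulting circuits by one $Q$-sum.

(c) Let $I_A^{i,j}$ be the total weight of derivations of $x_i\cdots x_j$ from the nonterminal $A$. Let $H_{s,t}^{i,j}$ be the total weight of HMM paths from state $s$ to state $t$ that emit this word. For $i=j$, the pair $(I_A^{i,j},H_{s,t}^{i,j})$ is a leaf.

For $i<j$, it is a $P$-sum of the pairs $(I_B^{i,k}I_C^{k+1,j},H_{s,t}^{i,j})$ over $B$, $C$ and $i\le k<j$. The coefficient is the weight of the rule $A\to BC$, or zero if there is no such rule. For each $k$ we have $H_{s,t}^{i,j}=\sum_rH_{s,r}^{i,k}H_{r,t}^{k+1,j}$. So each of these pairs is a $Q$-sum over $r$ of the products of $(I_B^{i,k},H_{s,r}^{i,k})$ and $(I_C^{k+1,j},H_{r,t}^{k+1,j})$. The root is a $Q$-sum over the initial and final states, with $A$ the start symbol.

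(d) Compute a rooted tree decomposition of $G_P\cup G_Q$ of bounded width (Bodlaender, 1996). For each observed $i$, attach a new leaf bag $\{i\}$ to a bag containing $i$. Duplicate bags so that each has at most two children. Give every other leaf bag a dummy variable with a one-letter alphabet.

For one model, assign each potential to a bag containing its variables. Let $\sigma$ assign values to that model's variables in a bag $b$, and let $\psi_b(\sigma)$ be the product of the potentials assigned to $b$. Define
$$f_{b,\sigma}=\psi_b(\sigma)\prod_{b'\text{ child of }b}\ \sum_{\sigma'\text{ consistent with }\sigma}f_{b',\sigma'},$$
with the extra factor $\mathbf 1[\sigma_i=x_i]$ at the new leaf for $i$. Summing over $\sigma$ at the root gives the unnormalized observed marginal. These networks have polynomial size, and for both models the products follow the same tree. Part (a) applies. ∎

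### Proof of Proposition 2

(a)⇒(b). Suppose that no such kernel exists. The compact convex set of all pairs $(KP,KQ)$ is then strictly separated from the set of pairs of real vectors bounded above by $(e^\varepsilon P',e^\varepsilon Q')$. The second set is closed downwards, so the separating vectors $s,t$ are nonnegative. Put $\Psi(a,b)=\min_y\{a\,s(y)+b\,t(y)\}$. Minimizing over $K$ in the separation inequality gives
$$\sum_x\Psi(p(x),q(x))>e^\varepsilon\sum_y\big(p'(y)s(y)+q'(y)t(y)\big)\ge e^\varepsilon\sum_y\Psi(p'(y),q'(y)).$$
The function $\Psi(1,\cdot)$ is nonnegative, nondecreasing, concave and piecewise linear. By homogeneity and continuity,
$$\Psi(a,b)=c\,a+c'b+\sum_ic_i\min\{\lambda_ia,b\}$$
with nonnegative coefficients. The inequality now reads $c+c'+\sum_ic_im(\lambda_i)>e^\varepsilon\big(c+c'+\sum_ic_im'(\lambda_i)\big)$, which contradicts (a).

(b)⇒(c). We use two facts, valid for all $\alpha\in[0,\infty]$. The first is data processing, $D_\alpha(KR\|KS)\le D_\alpha(R\|S)$ (van Erven and Harremoës, 2014). The second follows from the definition: if $S\le e^\varepsilon S'$, then $D_\alpha(R\|S')\le D_\alpha(R\|S)+\varepsilon$. Together they give $D_\alpha(KR\|P')\le D_\alpha(R\|P)+\varepsilon$, and likewise for $Q$. This settles the exclusive case.

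For the inclusive case, put $E_P=P'-e^{-\varepsilon}KP$ and $E_Q=Q'-e^{-\varepsilon}KQ$. Both are nonnegative, with mass $\delta=1-e^{-\varepsilon}\le\varepsilon$. The formula $K_P\mu=e^{-\varepsilon}K\mu+E_P$ defines a Markov kernel with $K_PP=P'$. The distribution
$$R'=\frac{e^{-\varepsilon}KR+E_P+E_Q}{1+\delta}$$
satisfies $K_PR\le e^\varepsilon R'$. Hence $D_\alpha(P'\|R')\le D_\alpha(K_PP\|K_PR)+\varepsilon\le D_\alpha(P\|R)+\varepsilon$. The same $R'$ works for $Q$.

(c)⇒(a). We have $(a,b)\in\mathcal R^\cap_\infty(P,Q)$ exactly when some distribution lies below $\min\{e^aq,e^bp\}$, that is, when $e^am(e^{b-a})\ge1$. If $m(\lambda)>0$, take $a=-\log m(\lambda)$ and $b=a+\log\lambda$. Then (c) gives $e^{a+\varepsilon}m'(\lambda)\ge1$. If $m(\lambda)=0$, there is nothing to prove. ∎

### Proof of Proposition 3

Attach an independent uniform coin to each pair $(u,x)$ with $x\in C_u$. The function $W_u$ depends only on the coins of $u$ and its descendants. Scopes are nonempty, so nodes with disjoint scopes depend on disjoint sets of coins.

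**Step 1: means and thresholds.** At a sum $u$, the numbers $\phi_{uc}(x)$ add up to one, and $\phi_{uc}(x)>0$ implies $x\in C_c$. At a product, $C_u=C_c\times C_{c'}$ and the two factors are independent. Thinning preserves conditional means. By induction, $\mathbb E\tilde W_u(x)=\mathbb EW_u(x)=1$ on $C_u$.

Put $\xi_u=W_u-\tilde W_u$, which is zero outside $C_u$. Given the coins of all earlier nodes, the variables $\xi_u(x)$ are independent and centered. For $u\ne v$ their conditional variances are at most $\tau_u(x)\tilde W_u(x)$, and $\xi_v=0$.

Since $m_u(\lambda)/\lambda$ is nonincreasing, the index $j$ in (3) satisfies $m_u(2^j)\le2m_u(q_u(x)/p_u(x))$. Hence $\tau_u(x)\le M_u(x)/N$, and
$$\sigma_u^2(x):=\mathbb E\xi_u(x)^2\le M_u(x)/N.\tag{4}$$

**Step 2: an expansion of the weights.** For $x\in C_u$, draw a random *parse* $T$ from $u$ as follows. Start at $u$. At a product include both children. At a sum $w$ include one child $c$, chosen with probability $\phi_{wc}(x)$. No node is reached twice, so $|T|\le N$. Every $w\in T$ satisfies $p_w(x)q_w(x)>0$.

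Call a set $A$ of nodes *disjoint* if its scopes are pairwise disjoint, and let $S_A$ be their union. For such a set put $\pi_u(A\mid x)=\Pr[A\subseteq T]$. Then $\pi_u(\emptyset\mid x)=\pi_u(\{u\}\mid x)=1$, and every other disjoint set containing $u$ has probability zero. For $u\notin A$ we have
$$\pi_u(A\mid x)=\sum_c\phi_{uc}(x)\,\pi_c(A\mid x)\quad\text{at a sum},\qquad \pi_u(A\mid x)=\pi_c(A_c\mid x)\,\pi_{c'}(A_{c'}\mid x)\quad\text{at a product}.\tag{5}$$
Here $A_c$ consists of the nodes of $A$ with scope inside $S_c$, and the probability is zero unless $A=A_c\cup A_{c'}$. Terms with zero coefficient are omitted throughout.

We claim that
$$W_u(x)=\sum_{A\text{ disjoint}}\pi_u(A\mid x)\,\xi_A(x),\qquad \xi_A(x)=\prod_{w\in A}\xi_w(x).\tag{6}$$
At a leaf this says $W_u=1+\xi_u$. At any other node, induction and (5) show that the terms with $u\notin A$ add up to $\tilde W_u(x)$. The remaining term is $\xi_u(x)$.

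**Step 3: orthogonality.** Let $A$ and $B$ each be a disjoint set of nodes, not both empty. Let $w$ be the node of $A\cup B$ that the run visits last.

If $w$ belongs to only one of the sets, condition on the coins of all earlier nodes. This fixes every other factor, so $\mathbb E\xi_A(x)\xi_B(y)=0$.

If $w$ belongs to both, then every other node of $A\cup B$ has scope disjoint from $S_w$. The product $\xi_w(x)\xi_w(y)$ is therefore independent of the remaining factors. Its mean is $\sigma_w^2(x)$ if $x=y$ on $S_w$, and zero otherwise.

Remove $w$ and repeat. We find that $\mathbb E\xi_A(x)\xi_B(y)$ vanishes unless $A=B$ and $x=y$ on $S_A$. Writing $\pi=\pi_v$, equation (6) gives
$$\operatorname{Cov}(W_v(x),W_v(y))=\sum_{A\ne\emptyset}\pi(A\mid x)\,\pi(A\mid y)\,\mathbf 1[x=y\text{ on }S_A]\prod_{w\in A}\sigma_w^2(x)\ \ge0.\tag{7}$$

**Step 4: the exchange inequality.** Let $y\in C_u$, let $\pi_u(A\mid y)>0$, and let $y'$ agree with $y$ outside $S_A$. We claim that
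$$\rho_u(y',y)\ge\pi_u(A\mid y)\prod_{w\in A}\rho_w(y',y).\tag{8}$$
Equality holds for $A=\emptyset$ and for $A=\{u\}$, which covers the leaves. At a product we have $\rho_u\ge\rho_c\,\rho_{c'}$. At a $P$-sum,
$$\frac{p_u(y')}{p_u(y)}\ge\sum_c\phi_{uc}(y)\frac{p_c(y')}{p_c(y)},\qquad\frac{q_u(y')}{q_u(y)}=\sum_c\phi_{uc}(y)\frac{q_c(y')}{q_c(y)}.$$
The first relation drops the children with $\phi_{uc}(y)=0$, and the second uses $q_c=q_u$. Hence $\rho_u(y',y)\ge\sum_c\phi_{uc}(y)\rho_c(y',y)$. The same holds at a $Q$-sum. In each case (8) follows by induction from (5).

Let $Z=\sum_xh(x)$. Monotonicity and homogeneity of $\Psi$ give $h(y')\ge\rho_v(y',y)h(y)$. Fix $x$ and $A$ with $\pi(A\mid x)>0$. Take $y\in C_v$ equal to $x$ on $S_A$, and any assignment $z$ to $S_A$. Let $y'$ be $y$ with its coordinates in $S_A$ replaced by $z$. By (8),
$$h(y')\ge h(y)\,\pi(A\mid y)\prod_{w\in A}\rho_w(z,x).$$
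The map $(y,z)\mapsto y'$ is injective, and the sum over $z$ factorizes over the disjoint scopes. Therefore
$$\Big(\sum_{y\in C_v:\ y=x\text{ on }S_A}h(y)\,\pi(A\mid y)\Big)\prod_{w\in A}M_w(x)\le Z.\tag{9}$$

**Step 5: the variance.** The covariances (7) are nonnegative, so we may bound $g(x)g(y)$ by $h(x)h(y)$. Using (4) and then (9),
$$\operatorname{Var}\Big(\sum_xg(x)W_v(x)\Big)\le Z\sum_{x\in C_v}h(x)\sum_{A\ne\emptyset}\pi(A\mid x)N^{-|A|}.$$
The inner sum is at most $\mathbb E(1+1/N)^{|T|}-1\le e-1<2$, which proves the bound.

**Step 6: the cost.** For $u\ne v$, a nonzero value of $W_u(x)$ is at least $\tau_u(x)$. So $x$ is stored with probability at most $1/\tau_u(x)\le12Nq_u(x)/m_u(2^j)$, with $j$ as in (3). Every $x$ with index $j$ has $\min\{2^jp_u(x),q_u(x)\}=q_u(x)$, so these assignments have total $q_u$-mass at most $m_u(2^j)$. The expected list length is thus at most $12N(4L+1)$.

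Store $p_u(x)$ and $q_u(x)$ with each entry. The two lists entering a product are independent, so it has $O(N^2L^2)$ candidates in expectation. Each is thinned in $\tilde O(1)$ operations, and only the survivors are written out, in $O(N)$ operations each. An edge of a sum carries $O(NL)$ entries in expectation, and each is evaluated and merged in $\tilde O(N)$ operations. The total, including the unthinned list at $v$, is $\tilde O(N^3L^2)$.

It remains to bound the lengths of the numbers. For fixed $x$, the values $W_u(x)p_u(x)q_u(x)$ are multiplied at products and combined with the coefficients $a_{uc}$ at sums. The only exception is a reset by thinning, to $0$ or to $\kappa_{u,j}p_u(x)/(12N)$. Each value is therefore a sum of at most $2^N$ products of distinct input entries and reset values. Valid pilots are zero or powers of two with exponents $O(N+L)$ in absolute value, so all numbers have polynomial length. ∎

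### Proof of Theorem 1

**Pilots.** Process the nodes with children first. Suppose that the proper descendants of $v$ have valid pilots, and condition on their values. By Proposition 3 and Chebyshev's inequality, the mean of 32 fresh runs at $v$ estimates a given $m_v(2^j)$ with relative error at most $1/2$, with probability at least $3/4$. Take the median of $O(\log(NL))$ such means. Let $\kappa_{v,j}$ be twice this median, rounded up to a power of two, or zero if the median is zero.

An accurate median gives $m_v(2^j)\le\kappa_{v,j}\le6m_v(2^j)$. By a union bound over $v$ and $j$, all pilots are valid with probability at least $19/20$. One run serves all $j$, by sorting its entries according to $q_v/p_v$. This stage therefore uses $\tilde O(N)$ runs.

**The whole curve.** Condition on valid pilots. Put $\eta=\varepsilon/3$, and let $\bar W$ be the mean of $J=\lceil320L/\eta^2\rceil$ fresh runs at the root. With $C=\{pq>0\}$, define
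$$\Delta(\lambda)=\sum_{x\in C}(\bar W(x)-1)\min\{\lambda p(x),q(x)\}.$$
Write $s=\sqrt{2/J}$, and let $\|\cdot\|$ be the $L^2$ norm of a random variable. Proposition 3 gives $\|\Delta(\lambda)\|\le s\,m(\lambda)$. Applied to $g=\lambda p\,\mathbf 1[\lambda p<q]$, it also gives $\|\Delta'(\lambda)\|\le s\,m(\lambda)/\lambda$ away from the finitely many breakpoints. Since $m(\lambda)/\lambda$ is nonincreasing,
$$\Big\|\sup_{\lambda_0\le\lambda\le2\lambda_0}|\Delta(\lambda)|\Big\|\le\|\Delta(\lambda_0)\|+\int_{\lambda_0}^{2\lambda_0}\|\Delta'(\lambda)\|\,d\lambda\le2s\,m(\lambda_0).$$
As $m$ is nondecreasing, we have $|\Delta|\le\eta m$ on this interval except with probability $8/(J\eta^2)$.

We cover $[2^{-2L},2^{2L}]$ by $4L$ such intervals. Below this range both $\Delta$ and $m$ are proportional to $\lambda$, and above it both are constant. Hence $|\Delta|\le\eta m$ everywhere, with probability at least $9/10$.

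**The output.** On this event, the limits $\lambda\to0$ and $\lambda\to\infty$ give $\sum_x\bar W(x)p(x)\le1+\eta$ and $\sum_x\bar W(x)q(x)\le1+\eta$. Set
$$\hat P(x)=\frac{\bar W(x)p(x)}{1+\eta},\qquad\hat Q(x)=\frac{\bar W(x)q(x)}{1+\eta}.$$
Place the missing masses of $\hat P$ and $\hat Q$ on two different new points. The curve of this pair is $(m+\Delta)/(1+\eta)$. It lies between $\frac{1-\eta}{1+\eta}m\ge e^{-\varepsilon}m$ and $m$.

The expected work done while all pilots in use are valid is $\tilde O((N+J)N^3L^2)$. Stop the algorithm if it exceeds twenty times this bound, or if a nonzero pilot falls outside the range of exponents in Step 6. By Markov's inequality this adds at most $1/20$ to the failure probability, which is then at most $1/5$. ∎

### Proof of Proposition 4

(a) The Bayes error for the prior $(\gamma,1-\gamma)$ is $(1-\gamma)m(\gamma/(1-\gamma))$, and $Q(\operatorname{supp}P)=\lim_{\lambda\to\infty}m(\lambda)$. Integrating term by term gives
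$$\sum_xp(x)^\theta q(x)^{1-\theta}=\theta(1-\theta)\int_0^\infty m(\lambda)\lambda^{-\theta-1}\,d\lambda.$$
Each of these quantities changes by a factor of at most $e^\varepsilon$ under $\varepsilon$-equivalence. So we evaluate them on $(\hat P,\hat Q)$.

(b) Let $h=\Psi(p,q)$ and $Z=\sum_xh(x)$. Given valid pilots, average $J$ runs at the root and put $\hat Z=\sum_x\bar W(x)h(x)$. Output $x$ with probability $\bar W(x)h(x)/\hat Z$, or an arbitrary point if $\hat Z=0$.

In both cases the conditional output law is at $\ell_1$ distance $|1-\hat Z/Z|$ from $\bar Wh/Z$, whose mean is $h/Z$. By Proposition 3, the total variation error is at most $\frac12\mathbb E|1-\hat Z/Z|\le\frac12\sqrt{2/J}$. Choose $J$ to make this at most $\varepsilon/3$. Use enough repetitions for the pilots to fail with probability at most $\varepsilon/3$, and stop after $3/\varepsilon$ times the bound on the expected work. ∎

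### Proof of Theorem 2

Proposition 1(d) and Theorem 1 give (a)⇒(b), and (b)⇒(c) is immediate.

For (c)⇒(a) we use the following theorem (Grohe et al., 2001; Grohe, 2007). Fix a recursively enumerable class of graphs of unbounded treewidth. Then $k$-Clique has a fixed-parameter reduction to binary constraint satisfaction with constraint graph in that class, where the domain is part of the input. It therefore suffices to decide such instances on $G=G_P\cup G_Q$ using (c).

Add two values $\ast$ and $\diamond$ to the domain. Let $V$ be the number of assignments to $G$ over the enlarged domain, and put $\eta=1/(8V^3)$, which has polynomial length. In the field on $G_P$, give potential one to the originally allowed vertex values and edge pairs, to the value $\ast$, and to the pair $(\ast,\ast)$. Give potential $\eta$ to everything else. Define the field on $G_Q$ in the same way, with $\diamond$ in place of $\ast$. The constant assignments show that both partition functions lie in $[1,V]$.

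If the instance has a solution, its observed part has probability at least $1/V$ under both models. So $m(1)\ge1/V$.

Conversely, suppose that some observed $x$ has an extension of weight one in each field. Then $x$ contains neither new value, since each field penalizes one of them. In an assignment of weight one, a new value spreads along edges to a whole component, and every component contains an observed vertex. So neither extension uses a new value, and together they form a solution.

Hence, if there is no solution, every $x$ has $\min\{p(x),q(x)\}\le V\eta$. This gives $m(1)\le V^2\eta=1/(8V)$. An approximation within a factor of two separates the two cases. ∎

### Proof of Proposition 5

Take a DNF formula with $k$ satisfiable terms in $n$ variables, and let $U_i$ be uniform on the solutions of term $i$. Let $P$ be uniform on $\{0,1\}^n$. For $0<\eta\le1/2$, put
$$Q=\eta P+\frac{1-\eta}{k}\sum_{i=1}^kU_i.$$
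If the formula is a tautology, then $p/q\le2k$ everywhere, so $D_\alpha(P\|Q)\le\log(2k)$. Otherwise some point has $p/q=1/\eta$, so
$$D_\alpha(P\|Q)\ge\log\frac1\eta-\frac{n\log2}{\alpha-1},$$
where the last term is zero for $\alpha=\infty$. A value of $\eta$ of polynomial length makes the gap between the two cases larger than two. An approximation within additive error one then decides whether the formula is a tautology, which is coNP-complete. ∎
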